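# PARITY AND LOCAL MINIMIZERS IN A TRIDIAGONAL NONLINEAR EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total energy associated with $H(X)=L+\alpha\,\mathrm{Diag}(L^{-1}\rho(X))$, $L=\mathrm{tridiag}(-1,2,-1)$, on the Grassmann manifold of $k$-dimensional subspaces of $\mathbb R^n$. For every $\alpha>0$, the Riemannian Hessian at the global minimizer is shown to have a positive lower bound independent of $n$ and $k$. The same holds for the eigenvalue gap if $k$ is even. If $k$ is odd and $n-k$ exceeds a constant depending on $\alpha$, the gap is exponentially small in $n-k$, and there is a second nondegenerate local minimizer. Its excess energy is exponentially small, but it does not solve the nonlinear eigenvalue problem. When $\alpha$ exceeds a large absolute constant, we find all local minimizers: there is exactly one for even $k$, and there are exactly two for odd $k\ne n-2$. Size-independent bounds for a preconditioned Newton equation at the global minimizer are also obtained.

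**Keywords.** Nonlinear eigenvalue problem, Grassmann manifold, Riemannian Hessian, spurious local minimizer, Jacobi matrix

**AMS subject classifications.** 15A18, 65F15, 47J10, 90C26

## 1. Introduction

Let $1\le k<n$, $\alpha>0$, and $L=\mathrm{tridiag}(-1,2,-1)\in\mathbb R^{n\times n}$. This paper deals with the problem

$$\min_{X\in\mathbb R^{n\times k}}\ \frac12\mathrm{tr}(X^TLX)+\frac\alpha4\rho(X)^TL^{-1}\rho(X)\quad\text{s.t.}\quad X^TX=I_k,\tag{1.1}$$

where $\rho(X)=\mathrm{diag}(XX^T)$. Attached to it is the nonlinear eigenvalue problem (NEP)

$$H(X)X=X\Lambda,\qquad H(X)=L+\alpha\,\mathrm{Diag}(L^{-1}\rho(X)),\tag{1.2}$$

in which $X^TX=I_k$ and $\Lambda$ must carry the $k$ smallest eigenvalues of $H(X)$. This simplified Kohn–Sham model is a standard benchmark, from [13] to the recent work [9].

The available theory is largely conditional on the gap between the $k$th and $(k+1)$th eigenvalues. In [13], convergence of the self-consistent field iteration is proved under a gap assumption. In [2], existence and uniqueness for a general NEP follow when a uniform gap dominates a Lipschitz constant. In [8], minimizers are shown to solve the NEP if the gap exceeds a multiple of $\|L^{-1}\|_2$, which is of order $n^2$ here. In [3], local convergence rates are derived under a nondegeneracy assumption. In [1], a gap yields a unique global minimizer for a related quadratic problem on the Grassmann manifold, and small examples with nonglobal minimizers are given. In [14], Zhao, Bai, and Jin propose a Riemannian Newton algorithm for (1.1). They prove that its accumulation points are stationary, that it converges quadratically if the Hessian is positive definite there, and that a positive gap ensures this at a solution of (1.2).

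The experiments in [14] have two striking features. The iteration counts hardly change as $n$ grows to $300{,}000$, and every test with $n>2$ has an even $k$. We therefore ask: *how many local minimizers does (1.1) have, how nondegenerate are they as the size grows, and does the parity of $k$ matter?*

Parity does matter. The charge moves to the two ends of the grid and builds its own double well. For odd $k$, the last orbital is shared by the wells, and the relative sign of its two halves is almost free. We prove the following, with constants independent of $n$ and $k$.

- For every $\alpha$, the Hessian at the global minimizer is at least $c(\alpha)>0$. So is the gap if $k$ is even (Theorem 4.2).
- For every $\alpha$, odd $k$, and $n-k\ge N(\alpha)$, the gap is exponentially small and there is a second nondegenerate local minimizer (Theorem 4.3).
- For $\alpha\ge\alpha_0$, there is exactly one local minimizer if $k$ is even, and there are exactly two if $k$ is odd and $k\neq n-2$. Every other stationary point has a direction of negative curvature (Theorem 5.3).

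The absolute constant $\alpha_0$ is far larger than the values used in [14]; the first two results have no such restriction. None of them assumes a gap. To our knowledge, neither size-independent bounds nor a count of local minimizers has been available for this model. Nearly degenerate eigenvalue pairs of a Hartree operator are studied in [10], for one orbital in a prescribed external double well.

Section 2 collects the basic identities. Section 3 estimates the eigenvalue gaps, and section 4 the Hessian. The local minimizers are counted in section 5. Section 6 treats the Newton equation and two examples, and section 7 concludes.

## 2. Preliminaries

We identify the Grassmann manifold $\mathcal Q$ with the set of projectors $P=XX^T$, use the metric of [14], and write $E(P)$ for the energy in (1.1). Put

$$\rho=\mathrm{diag}(P),\qquad V=\alpha L^{-1}\rho,\qquad H(P)=L+\mathrm{Diag}(V),\qquad \|z\|_{-1}^2=z^TL^{-1}z.$$

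Vectors are extended by zero at the indices $0$ and $n+1$, and $\circ$ is the entrywise product. The letters $c,C$ denote positive constants that depend only on $\alpha$. Since $E$ is quadratic, all symmetric matrices $P,P'$ satisfy

$$2\big(E(P)-E(P')\big)=\mathrm{tr}\big(H(P')(P-P')\big)+\frac\alpha2\|\rho-\rho'\|_{-1}^2.\tag{2.1}$$

For $P\in\mathcal Q$ we have $0\le\rho_j\le1$, and $V$ is concave because

$$2V_j-V_{j-1}-V_{j+1}=\alpha\rho_j,\qquad 1\le j\le n.\tag{2.2}$$

The Jacobi matrix $H(P)$ has simple eigenvalues $\lambda_1<\dots<\lambda_n$ and orthonormal eigenvectors $\phi_i$. We set $\lambda_i=-\infty$ for $i<1$ and $\lambda_i=+\infty$ for $i>n$. Let $J$ be the reversal matrix, and call $z$ *symmetric* if $Jz=z$ and *skew* if $Jz=-z$. As $\phi_i$ has exactly $i-1$ sign changes [5], we have $J\phi_i=(-1)^{i-1}\phi_i$ whenever $P$ commutes with $J$. In that case (2.2) gives

$$V_{j+1}-V_j=\frac\alpha2\sum_{l=j+1}^{n-j}\rho_l,\qquad 0\le j<h:=\lceil n/2\rceil.\tag{2.3}$$

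We use the Weyl, Cauchy interlacing, and Ky Fan inequalities [6] freely.

A point $P\in\mathcal Q$ is stationary if and only if $P=\sum_{i\in S}\phi_i\phi_i^T$ for some index set $S$. Tangent vectors at such a point have orthonormal coordinates $K=(K_{ai})_{a\notin S,\,i\in S}$, and by [14, (3.8)],

$$\langle \mathrm{Hess}\,E(P)[K],K\rangle=\sum_{a,i}(\lambda_a-\lambda_i)K_{ai}^2+2\alpha\Big\|\sum_{a,i}K_{ai}\,\phi_a\circ\phi_i\Big\|_{-1}^2.\tag{2.4}$$

The *inversion* of a stationary point is

$$\Delta(P)=\max\Big\{0,\ \max_{i\in S}\lambda_i-\min_{a\notin S}\lambda_a\Big\}.$$

It vanishes exactly at solutions of (1.2). Let $d(P,P')^2=\mathrm{tr}((I-P')P)=\frac12\|P-P'\|_F^2$. Expanding $\mathrm{tr}((H(P)-\mu I)(P'-P))$ in the basis $\{\phi_i\}$, with $\mu=\min_{a\notin S}\lambda_a$, shows that it is at least $-\Delta(P)d(P,P')^2$. Hence, by (2.1),

$$2\big(E(P)-E(P')\big)\le\Delta(P)\,d(P,P')^2\qquad(P\text{ stationary},\ P'\in\mathcal Q).\tag{2.5}$$

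The first lemma follows from the familiar convex relaxation; see [4] and [1, Theorem 4].

**Lemma 2.1.** *The energy $E$ has a unique global minimizer $P_*$. It commutes with $J$ and is the only stationary point with $S=\{1,\dots,k\}$. If $k$ is odd, there is a unique stationary point $P_\circ$ that commutes with $J$ and has $S=\{1,\dots,k-1,k+1\}$.*

*Proof.* Let $\mathcal C=\{P:0\preceq P\preceq I,\ \mathrm{tr}P=k\}$ and, for odd $k$, let $\mathcal C_\circ=\{P\in\mathcal C:JP=PJ,\ \mathrm{tr}(JP)=-1\}$. By (2.1), $P$ minimizes $E$ over one of these compact convex sets if and only if it minimizes $P'\mapsto\mathrm{tr}(H(P)P')$ over that set.

The eigenvalues are simple, so this linear function has a single minimizer. On $\mathcal C$ it is the projector with $S=\{1,\dots,k\}$. On $\mathcal C_\circ$, the traces on the symmetric and skew subspaces are $(k-1)/2$ and $(k+1)/2$, so it is the projector with $S=\{1,\dots,k-1,k+1\}$. Uniqueness follows from (2.1). Since $E(JPJ)=E(P)$, we get $JP_*J=P_*$. □

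The next lemma is a discrete form of the continuity equation for transition densities.

**Lemma 2.2.** *At a stationary point, let $Y_{ai}$ ($a\notin S$, $i\in S$) be real numbers and $B=\sum Y_{ai}(\phi_a\phi_i^T-\phi_i\phi_a^T)$. Then*

$$\Big\|\sum(\lambda_a-\lambda_i)Y_{ai}\,\phi_a\circ\phi_i\Big\|_{-1}^2\le\sum_{j=1}^{n-1}B_{j,j+1}^2\le\|Y\|_F^2.$$

*Proof.* The vector on the left is $\sigma=\frac12\mathrm{diag}(HB-BH)$. Hence $\sigma_j=b_j-b_{j-1}$, where $b_j=B_{j,j+1}$ and $b_0=b_n=0$. Summation by parts gives $\sigma^Tz\le\|b\|(z^TLz)^{1/2}$ for all $z$, and so $\|\sigma\|_{-1}\le\|b\|$. Finally, $\|b\|^2\le\frac12\|B\|_F^2=\|Y\|_F^2$. □

## 3. Eigenvalue Gaps

In this section, $P$ is $P_*$ or $P_\circ$, and $H=H(P)$.

### 3.1. Arbitrary coupling

Fix $m\in S$, and put $\lambda=\lambda_m$, $u=\phi_m$, and $U_j=2+V_j-\lambda$. Then $U$ is symmetric, nondecreasing on $[1,h]$, and

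$$u_{j-1}+u_{j+1}=U_ju_j,\qquad \rho_j\ge u_j^2,\qquad\|U\circ u\|\le2.\tag{3.1}$$

**Lemma 3.1.** *Let $B$ be tridiagonal with off-diagonal entries $-1$. Suppose that $|B_{jj}|\le3$ on an interval $T$ of at most $R$ indices and $|B_{jj}|>3$ elsewhere. If $t$ is either endpoint of $T$, then*

$$\|z\|\le C_R(\|Bz\|+|z_t|)\quad\text{for all }z,$$

*where $C_R$ depends only on $R$. If $T$ is empty, then $\|z\|\le\|Bz\|$.*

*Proof.* A principal submatrix with indices outside $T$ has an inverse of norm at most one. Let $t$ be the left endpoint, say. The part of $z$ to the left of $T$ has norm at most $\|Bz\|+|z_t|$. The inequality $|z_{j+1}|\le3|z_j|+|z_{j-1}|+\|Bz\|$ carries the bound across $T$. The part to the right of $T$ is then bounded in the same way as the part to the left. □

The key fact is that self-repulsion prevents $U$ from staying in the oscillatory range for long. The function $F_j$ below is a discrete version of Sonin's function [12, §7.31].

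**Lemma 3.2.** *There is an integer $R\ge1$, depending only on $\alpha$, such that*

$$T=\{1\le j\le h:\ -3\le U_j\le2+1/R\}$$

*is a nonempty interval with at most $R$ elements.*

*Proof.* Monotonicity makes $T$ an interval. If it were empty, $H-\lambda I$ would split into a negative definite and a positive definite diagonal block. Such a matrix is nonsingular, which is impossible.

Write $\{1\le j\le h:|U_j|\le3\}=[\ell,\ell']$. By (3.1) and symmetry, $\sum_{j=\ell}^{\ell'}u_j^2\ge\frac12(1-\frac49)=\frac5{18}$. Summing (2.3) over $\ell\le j<\ell'$ gives

$$\sum_{j=\ell}^{\ell'}(j-\ell)u_j^2\le12/\alpha.$$

Hence the indices $\ell\le j\le\ell+432/\alpha$ carry at least $1/4$ of $\|u\|^2$. Moreover, $|u_{\ell-1}|\le|u_\ell|$, by induction from (3.1) and $U_j<-3$ for $1\le j<\ell$.

Suppose that every $R$ admits a counterexample $(n,k,P,m)$. Translate $\ell$ to $0$ and take a pointwise convergent subsequence as $R\to\infty$. We obtain a nondecreasing sequence $(U_j)_{j\ge0}$ in $[-3,2]$ and a nonzero square-summable sequence $(u_j)_{j\ge-1}$ with

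$$|u_{-1}|\le|u_0|,\qquad u_{j-1}+u_{j+1}=U_ju_j\quad(j\ge0).$$

In particular, no two consecutive $u_j$ vanish.

If $U_j\le-2$ for all $j$, then $|u_j|$ is nondecreasing. If $U_j=2$ for large $j$, then $u$ is eventually affine. Both are impossible, so $|U_j|<2$ for all large $j$. For these $j$, set

$$F_j=(u_j+u_{j+1})^2+\frac{2+U_j}{2-U_j}(u_j-u_{j+1})^2=\frac{4(u_j^2-u_{j-1}u_{j+1})}{2-U_j}.$$

The first expression is unchanged when $u_{j+1}$ is replaced by $u_{j-1}$. Since $U$ is nondecreasing, $F_j\ge F_{j-1}>0$. As $u_j\to0$, this forces $U_j\to2$.

At a positive local maximum of $u$ we have $0\le u_j-u_{j+1}\le(2-U_j)u_j$, and therefore $F_j\le(u_j+u_{j+1})^2+4(2-U_j)u_j^2$. This bound tends to zero, so there are only finitely many such maxima. Thus $u$ is eventually of one sign, say nonnegative. It is then eventually concave, hence nondecreasing, which contradicts $u_j\to0$. □

**Proposition 3.3.** *There is $\gamma>0$, depending only on $\alpha$, with the following property. If $m\in S$ and $m'$ is the smallest odd integer greater than $m$, then $\lambda_{m'}-\lambda_m\ge\gamma$. Moreover,*

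$$\rho_j\le Ce^{-c(j-k/2)},\qquad1\le j\le h.\tag{3.2}$$

*Proof.* Write $T=[\ell,q]$. We may assume that $m'\le n$ when proving the gap bound.

Suppose first that $q=h$. Choose a unit vector $z\in\mathrm{span}\{\phi_m,\phi_{m'}\}$ with $z_\ell=0$. Lemma 3.1, applied to $H-\lambda I$ and the interval $[\ell,n+1-\ell]$, gives $1\le C(\lambda_{m'}-\lambda)$.

Now let $q<h$. On $M=[q+1,n-q]$ we have $U_j>2+1/R$, so the corresponding principal submatrix satisfies $H_M-\lambda I\succeq I/R$. Let $H_1$ be the leading principal submatrix of order $q-1$. Denote its eigenvalues by $\mu_1<\mu_2<\cdots$, with $\mu_i=+\infty$ for $i\ge q$. Write $m'=2i+1$.

Interlacing for the direct sum of $H_1$ and its mirror image gives $\mu_i\ge\lambda_{2i}\ge\lambda$. On symmetric vectors, $H$ has the eigenvalues $\lambda_1,\lambda_3,\dots$, and the single constraint $z_q=0$ decouples $H_1$ from $H_M$. Interlacing therefore also gives

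$$\lambda_{2i+1}\ge\min\{\mu_i,\ \lambda+1/R\}.$$

It remains to show that $|\mu-\lambda|\ge c$ for each eigenvalue $\mu$ of $H_1$. If $\ell=q$, Lemma 3.1 gives $|\mu-\lambda|\ge1$. Otherwise, let $y$ be a unit eigenvector for $\mu$. From $(H_1-\lambda I)u_{[1,q-1]}=u_qe_{q-1}$ and Lemma 3.1, we get

$$|y_{q-1}u_q|\le|\mu-\lambda|,\qquad 1\le C(|\mu-\lambda|+|y_{q-1}|).\tag{3.3}$$

The equations on $M$ give $\|u_M\|\le2R|u_q|$. Lemma 3.1 on $[1,q]$ gives $\|u_{[1,q]}\|\le C(|u_{q+1}|+|u_q|)\le C|u_q|$. By symmetry, $1=\|u\|\le C|u_q|$. Together with (3.3), this yields $|\mu-\lambda|\ge c$.

For (3.2), take $m=\max S\le k+1$. The $2(\ell-1)$ indices with $U_j<-3$ define a negative definite principal submatrix of $H-\lambda I$. Hence $2(\ell-1)\le m-1$ and $q\le k/2+R$, which settles the case $j\le q$.

Let $\theta\in(0,1)$ satisfy $\theta+\theta^{-1}=2+1/R$. For every $i\le m$, the discrete maximum principle on $M$ gives

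$$|\phi_i(j)|\le|\phi_i(q)|\big(\theta^{j-q}+\theta^{n+1-q-j}\big).$$

Summing the squares over $i\in S$, we obtain $\rho_j\le4\theta^{2(j-q)}$ for $q<j\le h$. □

### 3.2. Strong coupling

**Proposition 3.4.** *Let $\alpha\ge48^3$ and $p=\lceil k/2\rceil$. If $P=P_\circ$, assume that $k\ne n-2$. Then*

$$\lambda_{2p-1}-\lambda_{2p-2}\ge\tfrac13\alpha^{1/3},\qquad\lambda_{2p}-\lambda_{2p-1}\le4,\qquad\lambda_{2p+1}-\lambda_{2p}\ge\tfrac13\alpha^{1/3}.$$

*Proof.* Since $0\preceq L\preceq4I$, Weyl's inequalities give $V_{\lceil i/2\rceil}\le\lambda_i\le V_{\lceil i/2\rceil}+4$ for $1\le i\le n$. By (2.3), $V_p-V_{p-1}\ge\frac\alpha2(k-2p+2)\ge\frac\alpha2$. This proves the first two bounds.

For the third, we may assume that $n\ge2p+1$. Put $s=V_{p+1}-V_p$ and $\epsilon^2=\sum_{l=p+1}^{n-p}\rho_l=2s/\alpha$. Then $|P_{jl}|\le\sqrt{\rho_l}\le\epsilon$ for all $j$ and $p<l\le n-p$. The $(p,p+1)$ entry of $HP=PH$ reads

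$$P_{pp}+P_{p,p+2}=sP_{p,p+1}+P_{p-1,p+1}+P_{p+1,p+1}\le(s+2)\epsilon.$$

If $n\ge2p+2$, then $|P_{p,p+2}|\le\epsilon$. Also $k\le2(p-1)+2P_{pp}+\epsilon^2$, so $P_{pp}\ge(1-\epsilon^2)/2$.

If $n=2p+1$, then $P=P_*$, whose trace on the symmetric subspace is $p$. This trace is at most $(p-1)+P_{pp}+P_{p,p+2}+\epsilon^2$, so $P_{pp}+P_{p,p+2}\ge1-\epsilon^2$.

In both cases $1\le\epsilon^2+(2s+6)\epsilon$, which implies $(2s+7)\epsilon\ge1$. Thus $\alpha\le(2s+7)^3$, and

$$\lambda_{2p+1}-\lambda_{2p}\ge s-4\ge\tfrac12(\alpha^{1/3}-15)\ge\tfrac13\alpha^{1/3}.\qquad\square$$

## 4. Uniform Positive Definiteness

For even $k$, the gap bounds control the Hessian through (2.4). For odd $k$, the gap may close, and we use the energy cost of moving charge between the wells instead.

Let $\Sigma=\mathrm{Diag}(\varsigma)$ with $\varsigma_j=\mathrm{sign}(\frac{n+1}2-j)$. Then $\varsigma^TL\varsigma\le6$, and for every $P$,

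$$H(P)\Sigma-\Sigma H(P)=fg^T-gf^T,\tag{4.1}$$

where $(f,g)=(e_h+e_{h+1},\,e_{h+1}-e_h)$ for even $n$ and $(f,g)=(e_h,\,e_{h+1}-e_{h-1})$ for odd $n$. The vector $f$ is symmetric, $g$ is skew, and both have norm at most $\sqrt2$.

**Lemma 4.1.** *Let $k$ be odd and $P'\in\{P_*,P_\circ\}$. Let $(\lambda_i,\phi_i)$ be the eigenpairs of $H(P')$, and put $\delta=\lambda_{k+1}-\lambda_k$. Suppose that $\Gamma>0$ satisfies*

$$\lambda_k-\lambda_{k-1}\ge\Gamma,\qquad\lambda_{k+2}-\lambda_{k+1}\ge\Gamma,\qquad\text{and either }\ \Gamma\ge3\ \text{ or }\ \delta(1+2\Gamma^{-2})\le\tfrac34.\tag{4.2}$$

*Write $\{k,k+1\}=\{b,v\}$ with $b\in S$. For $P\in\mathcal Q$, put*

$$\hat P_{il}=\phi_i^TP\phi_l,\qquad x=\hat P_{vv},\qquad\tau=\sum_{i<k}(1-\hat P_{ii})+\sum_{i>k+1}\hat P_{ii}.$$

*Then $x\le d(P,P')^2\le x+\tau$, and*

$$2\big(E(P)-E(P')\big)\ge\omega\big(x(1-x)+\tau\big)+(\lambda_v-\lambda_b)x,\qquad\omega:=\min\Big\{\frac\alpha{24},\frac{\Gamma}{4(1+4/\Gamma)^2}\Big\}.\tag{4.3}$$

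*In particular, $\mathrm{Hess}\,E(P')\succeq\omega I$ if $P'=P_*$, and $\mathrm{Hess}\,E(P')\succeq(\omega-\delta)I$ if $P'=P_\circ$.*

*Proof.* The bounds on $d^2$ follow from $d^2=x+\sum_{i>k+1}\hat P_{ii}$. Put $\hat\Sigma_{il}=\phi_i^T\Sigma\phi_l$. This vanishes when $i-l$ is even, and (4.1) gives

$$(\lambda_i-\lambda_l)\hat\Sigma_{il}=(f^T\phi_i)(g^T\phi_l)\qquad(i\text{ odd},\ l\text{ even}).\tag{4.4}$$

We first claim that $|\hat\Sigma_{k,k+1}|\ge\frac12$. Expand $\Sigma\phi_{k+1}$ and $\Sigma\phi_k$ in the eigenbasis. Their squared norms are $1$ and at least $1-(f^T\phi_k)^2$, respectively. So (4.2) and (4.4) give

$$\hat\Sigma_{k,k+1}^2\ge1-2\Gamma^{-2}(g^T\phi_{k+1})^2,\qquad\hat\Sigma_{k,k+1}^2\ge1-(1+2\Gamma^{-2})(f^T\phi_k)^2.$$

The first inequality suffices if $\Gamma\ge3$. Otherwise, (4.4) shows that $(g^T\phi_{k+1})^2\le\delta$ or $(f^T\phi_k)^2\le\delta$, and the claim again follows.

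Since $P$ is a projector, $\sum_{l\ne i}\hat P_{il}^2=\hat P_{ii}(1-\hat P_{ii})$. Consequently,

$$\sum_{i<l,\ (i,l)\ne(k,k+1)}\hat P_{il}^2\le\tau,\qquad x(1-x)\le\hat P_{k,k+1}^2+\tau.\tag{4.5}$$

Let $t=\mathrm{tr}(\Sigma P)=\varsigma^T(\rho-\rho')$. Split $t=\sum_{i,l}\hat\Sigma_{il}\hat P_{il}$ according to the three index blocks $\{i<k\}$, $\{k,k+1\}$, and $\{i>k+1\}$.

- The middle diagonal block contributes $2\hat\Sigma_{k,k+1}\hat P_{k,k+1}$.
- The other two diagonal blocks contribute at most $\tau$ in modulus. Indeed, the diagonal blocks of $\hat\Sigma$ have trace zero and norm at most one, while the first block of $I-\hat P$ and the last block of $\hat P$ are positive semidefinite with total trace $\tau$.
- By (4.4), the sum of $\hat\Sigma_{il}^2$ over $i<l$ in different blocks is at most $4/\Gamma^2$. By (4.5), the off-diagonal blocks contribute at most $4\sqrt\tau/\Gamma$ in modulus.

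Therefore

$$|\hat P_{k,k+1}|\le|t|+(1+4/\Gamma)\sqrt\tau$$

when $\tau\le1$, and this holds trivially when $\tau>1$. With (4.5), we obtain

$$x(1-x)+\tau\le2t^2+4(1+4/\Gamma)^2\tau.\tag{4.6}$$

On the other hand, $t^2\le6\|\rho-\rho'\|_{-1}^2$, and

$$\mathrm{tr}\big(H(P')(P-P')\big)=\mathrm{tr}\big((H(P')-\lambda_bI)(P-P')\big)\ge\Gamma\tau+(\lambda_v-\lambda_b)x.$$

Inserting these bounds in (2.1) and using (4.6) proves (4.3).

Finally, $x(1-x)+\tau\ge(1-x)d^2$. Along a unit-speed geodesic from $P'$ with parameter $r$, we have $d^2=r^2+o(r^2)$ and $x\to0$. The Hessian bounds follow. □

**Theorem 4.2.** *For every $\alpha>0$ there is $c>0$ such that*

$$\mathrm{Hess}\,E(P_*)\succeq cI\qquad\text{for all }1\le k<n.$$

*If $k$ is even, the eigenvalues of $H(P_*)$ also satisfy $\lambda_{k+1}-\lambda_k\ge c$. For $\alpha\ge48^3$ one may take $c=\alpha^{1/3}/20$.*

*Proof.* By (2.4), the Hessian is at least $\delta I$, where $\delta=\lambda_{k+1}-\lambda_k$. For even $k$, Proposition 3.3 gives $\delta\ge\gamma$.

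For odd $k$, it gives $\lambda_k-\lambda_{k-1}\ge\gamma$ and $\lambda_{k+2}-\lambda_k\ge\gamma$. Put $\Gamma=\gamma/2$ and $\delta_1=\min\{\Gamma,\frac34(1+2\Gamma^{-2})^{-1}\}$. Either $\delta\ge\delta_1$, or (4.2) holds and the Hessian is at least $\omega I$.

For $\alpha\ge48^3$, use Proposition 3.4 instead, with $\Gamma=\alpha^{1/3}/3\ge16$. Then $\omega\ge\alpha^{1/3}/20$. □

**Theorem 4.3.** *For every $\alpha>0$ there are $N,c,C>0$ such that the following hold whenever $k$ is odd and $n-k\ge N$.*

*(a) Both $H(P_*)$ and $H(P_\circ)$ satisfy $0<\lambda_{k+1}-\lambda_k\le Ce^{-c(n-k)}$.*

*(b) $\mathrm{Hess}\,E(P_\circ)\succeq cI$. Thus $P_\circ$ is a strict local minimizer that does not solve (1.2).*

*(c) $0<E(P_\circ)-E(P_*)\le Ce^{-c(n-k)}$, while $\|P_\circ-P_*\|_2=1$.*

*Proof.* Let $P'\in\{P_*,P_\circ\}$, and define $b$ as in Lemma 4.1. By (3.2), the entries of $\phi_b$ on the supports of $f$ and $g$ are at most $Ce^{-c(n-k)}$ in modulus. For large $N$, (4.1) then gives

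$$\|\Sigma\phi_b\|\ge\tfrac12,\qquad\|(H(P')-\lambda_bI)\Sigma\phi_b\|\le Ce^{-c(n-k)}.$$

The vector $\Sigma\phi_b$ has the opposite symmetry to $\phi_b$. Hence $|\lambda_i-\lambda_b|\le Ce^{-c(n-k)}$ for some $i$ with $i-b$ odd.

Proposition 3.3 gives $\lambda_k-\lambda_{k-1}\ge\gamma$ for $P_*$, and $\lambda_{k+2}-\lambda_{k+1}\ge\gamma$ for $P_\circ$. For large $N$, it follows that $i\ge k+1$ in the first case and $i\le k$ in the second. This proves (a).

By (a) and Proposition 3.3, we can enlarge $N$ so that

$$\text{(4.2) and }\ \delta\le\omega/10\ \text{ hold at both }P_*\text{ and }P_\circ\text{, with a common }\Gamma,\tag{4.7}$$

namely $\Gamma=\gamma/2$. Lemma 4.1 now gives (b).

By (2.1) and Ky Fan's inequality, $2(E(P_*)-E(P_\circ))\ge-\delta$, where $\delta$ is the gap of $H(P_\circ)$. Together with (a) and Lemma 2.1, this gives the energy estimate. The symmetric parts of the ranges of $P_*$ and $P_\circ$ have dimensions $(k+1)/2$ and $(k-1)/2$. So some unit vector in the first range is orthogonal to the second, and $\|P_\circ-P_*\|_2=1$. □

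## 5. The Number of Local Minimizers

We first show that every other stationary point violates the eigenvalue ordering in (1.2) by a definite amount. No symmetry of that point is assumed.

**Proposition 5.1.** *Let $P$ be stationary.*

*(a) If $k$ is even and $P\ne P_*$, then $\Delta(P)$ is at least the gap $\lambda_{k+1}-\lambda_k$ of $H(P_*)$.*

*(b) If $k$ is odd, (4.7) holds, and $P\notin\{P_*,P_\circ\}$, then $\Delta(P)>\omega/10$.*

*In particular, for every $\alpha>0$, such points satisfy $\Delta(P)\ge c(\alpha)$, provided that $k$ is even or $n-k\ge N(\alpha)$.*

*Proof.* By (2.1), $2(E(P)-E(P_*))\ge(\lambda_{k+1}-\lambda_k)d(P,P_*)^2$. Comparison with (2.5) proves (a).

For (b), suppose that $\Delta(P)\le\omega/10$, and let $P'\in\{P_*,P_\circ\}$. From (2.5) and (4.3),

$$x(1-x)+\tau\le\tfrac15(x+\tau),\qquad\text{that is,}\qquad\tfrac45\tau\le x\big(x-\tfrac45\big).$$

Since $P\ne P'$, we have $x+\tau>0$. It follows that $x\ge\frac45$ and $\tau\le\frac14$.

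Now $\mathrm{tr}(JP)=\sum_i(-1)^{i-1}\hat P_{ii}$, the number $k-1$ is even, and $\mathrm{tr}P=k$ gives $\hat P_{bb}\le1-x+\tau$. Therefore

$$(-1)^{b-1}\mathrm{tr}(JP)\le\hat P_{bb}-x+\tau\le1-2x+2\tau<0.$$

For $P'=P_*$ we have $b=k$, so $\mathrm{tr}(JP)<0$. For $P'=P_\circ$ we have $b=k+1$, so $\mathrm{tr}(JP)>0$. This is a contradiction. □

For large $\alpha$, these lower bounds are of order $\alpha^{1/3}$. We next prove an upper bound of smaller order at local minimizers. Testing the Hessian on a single pair of eigenvectors is an idea from [8, Theorem 2.6]; by itself it gives $\Delta\le2\alpha\|L^{-1}\|_2$. Lemma 2.2 removes the dependence on $n$, and (2.2) lowers the exponent of $\alpha$ below $1/3$.

**Proposition 5.2.** *Let $\alpha>0$. If $P$ is stationary and $\mathrm{Hess}\,E(P)\succeq0$, then*

$$\Delta(P)\le\max\{100,\ 6\alpha^{1/5}\}.$$

*Proof.* Suppose that $\Delta=\Delta(P)>100$. Let $b=\max S$, let $a$ be the smallest index outside $S$, and put $u=\phi_b$ and $y=\phi_a$. Apply (2.4) and Lemma 2.2 with the single nonzero coordinate $K_{ab}=1$. This gives

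$$\Delta^3\le2\alpha\qquad\text{and}\qquad\Delta^3\le2\alpha\sum_j(y_ju_{j+1}-u_jy_{j+1})^2\le4\alpha\sum_{|i-j|=1}u_i^2y_j^2.\tag{5.1}$$

Put $U_j=2+V_j-\lambda_b$. The eigenvalue equations give

$$\sum_iU_i^2u_i^2\le4,\qquad\sum_j(U_j+\Delta)^2y_j^2\le4.\tag{5.2}$$

Call an ordered pair $(i,j)$ in $[1,n]$ with $|i-j|=1$ *resonant* if $|U_i|\le\Delta/10$ and $|U_j+\Delta|\le\Delta/10$. By (5.2), the nonresonant pairs contribute at most $800/\Delta^2$ to the last sum in (5.1). There are at most two resonant pairs, because concavity makes $\{l:U_l>-\Delta/2\}$ an interval.

If $\alpha u_i^2\le3\Delta$ for every resonant pair, then $\Delta^3\le3200\alpha/\Delta^2+24\Delta$. As $\Delta>100$, this yields $\Delta\le6\alpha^{1/5}$.

It remains to exclude a resonant pair with $\alpha u_i^2>3\Delta$. Replacing $P$ by $JPJ$ if necessary, we may assume that $j=i+1$. By (2.2) and $\rho_i\ge u_i^2$,

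$$U_{i-1}\le2U_i-U_j-3\Delta\le-1.7\Delta,\qquad U_{j+1}\le2U_j-U_i\le-1.7\Delta.$$

Concavity gives $U_l\le-1.7\Delta$ for all $l\notin\{i,j\}$. Interlacing then yields $\lambda_{n-2}\le\lambda_b-1.7\Delta+2<\lambda_a$. Hence $a=n-1$ and $b=n$, so $P=I-yy^T$. Moreover, (5.2) gives $1-y_j^2\le4/(0.7\Delta)^2<10^{-3}$.

The explicit inverse of $L$ satisfies $(L^{-1})_{jl}-(L^{-1})_{j-1,l}=\psi_l$, where $\psi_l=\mathbf 1_{l\ge j}-l/(n+1)$. Note that $0\le\psi_j-\psi_l\le1$. Since $\rho_l=1-y_l^2$, we obtain

$$\frac{V_j-V_{j-1}}\alpha=\frac n{n+1}\Big(\frac{n+1}2-j\Big)+\vartheta,\qquad\vartheta=\sum_l(\psi_j-\psi_l)y_l^2\in[0,10^{-3}].$$

The left side lies in $[-1.2\Delta/\alpha,\,0)$. It follows that $j\ge\frac{n+1}2+\frac12$, so the right side is at most $-\frac13+10^{-3}$. Thus $\alpha\le4\Delta$, and (5.1) gives $\Delta^2\le8$, a contradiction. □

**Theorem 5.3.** *There is an absolute constant $\alpha_0$ such that the following hold for all $\alpha\ge\alpha_0$ and $1\le k<n$.*

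*(a) If $k$ is even, $P_*$ is the only local minimizer of $E$ on $\mathcal Q$.*

*(b) If $k$ is odd and $k\ne n-2$, the local minimizers are exactly $P_*$ and $P_\circ$.*

*In both cases, the Hessian is positive definite at the local minimizers and has a negative eigenvalue at every other stationary point.*

*Proof.* Choose $\alpha_0\ge48^3$ so that $\max\{100,6\alpha^{1/5}\}\le\alpha^{1/3}/200$ for $\alpha\ge\alpha_0$. By Proposition 5.2, a stationary point $P$ with positive semidefinite Hessian has $\Delta(P)\le\alpha^{1/3}/200$.

If $k$ is even, the gap of $H(P_*)$ is at least $\alpha^{1/3}/3$ by Proposition 3.4. Proposition 5.1(a) then gives $P=P_*$.

If $k\ne n-2$ is odd, Proposition 3.4 gives (4.7) with $\Gamma=\alpha^{1/3}/3$, $\omega\ge\alpha^{1/3}/20$, and $\delta\le4$. Proposition 5.1(b) then gives $P\in\{P_*,P_\circ\}$.

Positive definiteness follows from Theorem 4.2 and Lemma 4.1. □

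## 6. The Newton Equation and Examples

The conclusion of [14] asks for a good preconditioner for the Newton equation when $k$ is large. Let $\Omega$ be the Sylvester part of the Hessian at $P_*$, which maps $K_{ai}$ to $(\lambda_a-\lambda_i)K_{ai}$. The operator $\Omega^{-1}\mathrm{Hess}\,E(P_*)$ also governs the damped self-consistent field iteration [3, Theorem 3.4].

**Corollary 6.1.** *Let $\alpha>0$, and let $\gamma$ be as in Proposition 3.3.*

*(a) The eigenvalues of $\Omega^{-1}\mathrm{Hess}\,E(P_*)$ lie in $[1,\,1+2\alpha/\gamma^3]$, with no exception for even $k$ and at most one exception for odd $k$. For $\alpha\ge48^3$, the interval may be replaced by $[1,55]$.*

*(b) For even $k$, the condition number of $\mathrm{Hess}\,E(P_*)$ is at most $Ck^2$, independently of $n$.*

*Proof.* By (2.4) and Lemma 2.2,

$$\Omega\preceq\mathrm{Hess}\,E(P_*)\preceq\Omega+2\alpha\Omega^{-2}.$$

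By Proposition 3.3, all eigenvalues of $\Omega$ are at least $\gamma$, except possibly $\lambda_{k+1}-\lambda_k$ for odd $k$. The minimax principle gives (a). For large $\alpha$, Proposition 3.4 allows $\alpha^{1/3}/3$ in place of $\gamma$.

For (b), (2.3) and (3.2) give $\|\Omega\|\le4+V_h\le4+\alpha\sum_{j\le h}j\rho_j\le Ck^2$. □

For even $k$, the usual conjugate gradient estimate at $P_*$ thus gives $O(k)$ steps for a fixed tolerance, whatever $n$ is. This is consistent with [14, Table 6]. There the average count stays near $18.3$ as $n$ varies, and rises from $18$ to $101$ as $k$ goes from $20$ to $120$. With the preconditioner $\Omega$, the bound is independent of $k$ as well.

**Example 6.2.** Let $n=2$ and $k=1$. Then $P_\circ$ projects onto $(1,-1)^T$, and (2.4) gives $\mathrm{Hess}\,E(P_\circ)=\alpha/3-2$. So $P_\circ$ is a nondegenerate local minimizer exactly when $\alpha>6$. This includes the test case $\alpha=9$ of [14, Example 6.2(a)].

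**Example 6.3.** Let $n=3$ and $k=1$. Then $P_\circ$ projects onto $(1,0,-1)^T$, and $V$ is constant on $[1,3]$. With suitable signs of the eigenvectors, (2.4) becomes

$$\sqrt2\,(K_{32}^2-K_{12}^2)+\frac\alpha4(K_{12}+K_{32})^2.$$

This form has determinant $-2$, so $P_\circ$ is a saddle point for every $\alpha$. The condition $k\ne n-2$ in Theorem 5.3(b) therefore cannot be dropped.

In the setting of Theorem 4.3, the gradient vanishes and the Hessian is uniformly positive at both $P_*$ and $P_\circ$. Their energies differ by an exponentially small amount, although their largest principal angle is $\pi/2$. Thus the usual stopping tests do not separate them. A cheap test that does is $\mathrm{tr}(X^TJX)$, which equals $1$ at $P_*$ and $-1$ at $P_\circ$.

## 7. Conclusions

For the tridiagonal model, the nondegeneracy needed by Riemannian Newton methods holds at the global minimizer for every $\alpha>0$, uniformly in $n$ and $k$. For odd $k$ and large $n-k$, it also holds at a second local minimizer, which does not solve the NEP. For sufficiently large $\alpha$, these are the only local minimizers, apart from the case of odd $k=n-2$, which we have not classified.

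Two questions remain. First, we have not proved the count for moderate $\alpha$; there Proposition 5.1 shows only that any further local minimizer has an inversion of at least $c(\alpha)$, when $k$ is even or $n-k\ge N(\alpha)$. Second, the constants for moderate $\alpha$ come from the compactness argument in Lemma 3.2 and are not explicit. Quantitative versions might be obtained from Wronskian estimates as in [7]. For background on the continuous reduced Hartree–Fock model, where analogous questions can be posed, see [11].
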